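\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{Optimal Rate of Batch First Order Algorithms\\ for Non-Euclidean Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how a norm enters the parallel complexity of smooth convex finite sums.
Luo, Xie and Huo treat the dual of entropic optimal transport as a finite sum in $\ell_\infty$.
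They pay for the norm through a single constant $\gamma$, and report a speed-up of $\sqrt B$ from batches of size $B$.
We show that rounds and queries pay different prices.
We replace $\gamma$ by a sequence $\Gamma_k$ that measures the geometry over $k$ steps.
For $m$ components that are $L$-smooth in an arbitrary norm, we give a primal-dual algorithm whose error after $T$ rounds, past a short start-up phase, is
$\cO\big(L\Gamma_T/T^2+Lm\Gamma_{BT}/(BT)^2\big)$.
The speed-up is thus linear up to at least $B=\sqrt m$ in every norm, even when a batch does not reduce the variance.
We prove matching lower bounds, up to absolute constants and against all randomized algorithms, for high-dimensional $\ell_p$ and for Schatten norms of wide matrices, $2\le p\le\infty$.
In $\ell_p$ the linear speed-up ends at $B=\Theta(m^{p/(p+2)})$.
We also obtain the minimax rate over all norms with a given $\gamma$.
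\end{abstract}

\section{Introduction}
A finite sum whose terms are smooth in a non-Euclidean norm arises as the dual of entropic \textit{optimal transport} (OT).
Section \ref{sec:problem} states this class of problems and the question that we ask about it.
Section \ref{sec:lit} describes the known algorithms and lower bounds, and places our results among them.

\subsection{Non-Euclidean Finite Sums}\label{sec:problem}
A \textit{geometry} is a finite-dimensional normed space $(\cV,\|\cdot\|)$ together with a compact convex set $K\subset\cV$ that has more than one point.
We consider
\begin{equation}\label{eq:problem}
\min_{\lambda\in K}\ \phi(\lambda):=\frac1m\sum_{i=1}^m\phi_i(\lambda),
\end{equation}
where each $\phi_i:\cV\to\R$ is convex and $L$-smooth w.r.t. $\|\cdot\|$.

Let $1\le B\le m$.
A \textit{$(T,B)$-algorithm} is a randomized procedure with $T$ rounds.
In each round it submits at most $B$ queries $(i,\lambda)$ with $\lambda\in\cV$, and then receives the corresponding $\phi_i(\lambda)$ and $\nabla\phi_i(\lambda)$.
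At the end it outputs $y\in K$.
The \textit{minimax error} is
\[
\mathcal E(T,B):=\inf_{\text{algorithm}}\ \sup_{\phi_1,\dots,\phi_m}\ \E\phi(y)-\min_K\phi .
\]
When $K$ is a ball of radius $R$ and the target error is $\epsilon$, we write $\kappa=LR^2/\epsilon$.

The PDASMD algorithm of Luo, Xie and Huo \cite{LXH} uses a mirror function that is $1$-strongly convex and $\gamma$-smooth.
It needs $\cO(m\sqrt\kappa+\sqrt{m\gamma\kappa})$ queries.
For OT between $n$ points the norm is $\ell_\infty$ and $m=\gamma=n$, so the number of components absorbs the poor geometry.
With batches, their bound on the number of queries grows by a factor $\sqrt B$.
They observe that a mirror function with $\gamma=\cO(\sqrt n)$ would remove this loss for $B\le\sqrt n$.

No such function exists, since $\gamma\ge n$ in $\ell_\infty^n$ (Lemma \ref{lem:gamma}).
However, the proof of this fact uses a walk of $n$ steps, while a batch algorithm may stop after far fewer than $n$ rounds.
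This suggests our question:
\begin{quote}
\textit{How much of $\gamma$ must a $(T,B)$-algorithm pay for? Is the price set by its $T$ rounds, or by its $BT$ queries?}
\end{quote}
The answer is that both horizons matter, each in its own term of the rate.

\begin{table}[ht]
\caption{Rounds needed for error $\epsilon$, for a norm with a $1$-strongly convex and $\gamma$-smooth mirror function.
Additive terms $\widetilde\cO(m/B)$ are omitted.
The fourth row is obtained by passing to a Euclidean norm when the mirror function is quadratic.
On the PDASMD-B row, see Remark \ref{rem:variance}.}
\label{tab:rates}
\begin{center}\small
\begin{tabular}{llc}
\toprule
Year & Algorithm & Order of the Number of Rounds\\
\midrule
1956 & Frank--Wolfe \cite{FW} & $m\kappa/B$\\
2005 & Accelerated gradient \cite{Nes05} & $m\sqrt{\gamma\kappa}/B$\\
2017 & Katyusha, general norm, $B=1$ \cite{AZ} & $m\sqrt\kappa+\sqrt{m\gamma\kappa}$\\
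2017 & Batch Katyusha, Euclidean norm \cite{AZ} & $(m\sqrt\kappa+\sqrt{m\gamma\kappa})/B+\sqrt{\gamma\kappa}$\\
2019 & Varag, $B=1$ \cite{LLZ} & $\sqrt{m\gamma\kappa}$\\
2023 & PDASMD-B \cite{LXH} & $m\sqrt\kappa/B^{3/2}+\sqrt{m\gamma\kappa/B}$\\
2027 & TASDA (this paper) & $\min\{m\kappa,\sqrt{m\gamma\kappa}\}/B+\min\{\kappa,\sqrt{\gamma\kappa}\}$\\
2027 & Lower bound (this paper) & $\min\{m\kappa,\sqrt{m\gamma\kappa}\}/B+\min\{\kappa,\sqrt{\gamma\kappa}\}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Literature Review}\label{sec:lit}
Table \ref{tab:rates} lists the relevant rates.
Three lines of work bear on problem \eqref{eq:problem}:
\begin{itemize}[leftmargin=*,noitemsep]
\item The first is accelerated variance reduction.
Katyusha \cite{AZ} and Varag \cite{LLZ} allow a general norm with a strongly convex mirror function.
In the Euclidean norm, Katyusha has a linear speed-up for $B\le\sqrt m$, and VRADA \cite{SJM} reduces the start-up cost to $\cO(m\log\log m)$ queries.
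For other norms, Allen-Zhu \cite{AZ} points out that a batch need not reduce the variance and leaves the speed-up open.
The bound that he states, in the strongly convex case, loses a factor $\sqrt B$.
Recent batch-size rules for Schatten norms \cite{Pet} measure the noise in an auxiliary norm, in general at the price of a dimension factor.

\item The second adapts the regularizer to the geometry.
Uniformly convex regularizers give dimension-free rates for a single function on $\ell_p$ balls \cite{NN,DGJ}, and their existence is tied to martingale inequalities \cite{Pis,SST}.
Our $\Gamma_k$ is a finite-horizon form of this idea.

\item The third proves lower bounds.
Woodworth and Srebro \cite{WS} treat Euclidean finite sums.
Guzm\'an and Nemirovski \cite{GN} treat a single function in $\ell_p$ and Schatten norms.
Diakonikolas and Guzm\'an \cite{DG}, following Nemirovski \cite{Nem}, extend this to parallel randomized algorithms.
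\end{itemize}

Our results compare with these as follows.

First, for convex objectives we remove the factor $\sqrt B$ in every norm.
This includes mirror functions that are not smooth, such as the entropy on the simplex, where passing to a Euclidean norm can cost a power of the dimension.

Second, even when passing to a Euclidean norm costs no queries, it can waste rounds.
In the setting $m=\gamma=n$ of \cite{LXH} with $\kappa\le n$, the Euclidean route gives a linear speed-up until $B=\sqrt n$.
Our speed-up continues until $B=n/\sqrt\kappa$.

Finally, our lower bounds describe the joint dependence on $m$, $B$, $T$, $p$ and the rank.
They contain no counterpart of the factor $\min\{p,\log d\}$ in \cite{GN,DG}, where $d$ is the dimension.

\paragraph{Our Contribution}
The paper has two main results.
\begin{itemize}[leftmargin=*,noitemsep]
\item In every geometry, our algorithm has error $\cO(L\Gamma_T/T^2+Lm\Gamma_{BT}/(BT)^2)$ (Theorem \ref{thm:upper}).
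It also returns a primal solution with this accuracy.
\item Both terms are necessary in high-dimensional $\ell_p$ and Schatten geometries, and in products of many $\ell_\infty^n$ balls (Theorem \ref{thm:lower}).
This gives the minimax rate and the critical batch size for the class of \cite{LXH} (Corollary \ref{cor:minimax}).
\end{itemize}

\paragraph{Paper Organization}
Section \ref{sec:alg} defines $\Gamma_k$, gives the algorithm and its rate, and applies it to OT.
Section \ref{sec:lower} states the lower bounds and their consequences.
Section \ref{sec:discussion} lists what remains open.
The proofs are in the appendices.

\section{Two-Mirror Accelerated Stochastic Dual Averaging (TASDA)}\label{sec:alg}
Our algorithm uses the sum of two mirror functions.
One is tuned to the number of rounds and controls the curvature of $\phi$.
The other is tuned to the number of queries and controls the sampling noise.

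\subsection{Definition and Notation}
\textbf{Notations}:
We write $\|\cdot\|_*$ for the dual norm.
The Schatten $p$-norm of a matrix is the $\ell_p$ norm of its singular values.
Balls are centered at the origin.
The symbols $\cO,\Omega,\Theta$ hide absolute constants only, and $\widetilde\cO$ also hides logarithms.

\begin{definition}[Smoothness]
A convex function $\psi:\cV\to\R$ is $L$-smooth if $\|\nabla\psi(x)-\nabla\psi(y)\|_*\le L\|x-y\|$ for all $x,y$.
\end{definition}
For a differentiable convex $\psi$ on $\cV$, it is standard that each of the following two inequalities, required for all $x,y$, is equivalent to $L$-smoothness:
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla\psi(x)-\nabla\psi(y)\|_*^2\le\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\le\frac L2\|x-y\|^2 .
\end{equation}

\begin{definition}[Finite-horizon mirror function]
A $(k,g)$-mirror function is a continuous convex $w:K\to[0,g]$ such that
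\begin{equation}\label{eq:mirror}
w(x)+w(y)-2w\Big(\frac{x+y}2\Big)\ge\frac12\|x-y\|^2-\frac{2g}k\qquad\text{for all }x,y\in K.
\end{equation}
We let $\Gamma_k$ be the infimum of the $g$ for which such a function exists.
\end{definition}
Thus strong convexity may fail, provided that the failure summed over $k$ steps is of the order of the range of $w$.

\begin{lemma}\label{lem:gamma}
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item $\Gamma_k$ is positive and nondecreasing in $k$, and $\Gamma_k\le k\,\mathrm{diam}(K)^2/4$.
\item If $w$ is continuous and $1$-strongly convex on $K$, then $\Gamma_k\le2(\max_Kw-\min_Kw)$.
If the norm has a $1$-strongly convex and $\gamma$-smooth mirror function and $K$ is the ball of radius $R$, then $\Gamma_k\le R^2\min\{k,\gamma\}$.
\item Let $2\le p\le\infty$. For the unit ball of $\ell_p^r$, and for the Schatten $p$-norm unit ball of $r\times d$ matrices with $r\le d$,
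\[
\tfrac12\min\{k,r\}^{1-2/p}\le\Gamma_k\le\min\{k,r\}^{1-2/p}.
\]
\item Every $1$-strongly convex and $\gamma$-smooth function on $\ell_\infty^n$ has $\gamma\ge n$.
\end{enumerate}
\end{lemma}
Appendix \ref{app:gamma} has the proof.
Part (d) is a form of the well-known barrier to $\ell_\infty$ regularization \cite{She}.

\subsection{General Formulation and TASDA Algorithm}
\begin{assumption}[Smooth finite sum]\label{ass}
Each $\phi_i$ is convex and $L$-smooth on $\cV$, and $1\le B\le m$.
\end{assumption}
Unequal constants $L_i$ with mean $\bar L$, as in \cite{LXH}, reduce to this case.
Let $n_i=\max\{1,\lceil L_i/\bar L\rceil\}$ and $m'=\sum_in_i\le2m$.
Replace $\phi_i$ by $n_i$ copies of $m'\phi_i/(mn_i)$.
The average is unchanged, and every copy is $2\bar L$-smooth.

From now on, put
\[
l=\lceil m/B\rceil,\qquad s_0=\lceil\log_2\log_2(2l)\rceil,\qquad T_0=10\,l\,(s_0+1).
\]
Algorithm \ref{alg} gives the method.
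In it, $\ell_{i,t}(u)=\phi_i(v_t)+\langle\nabla\phi_i(v_t),u-v_t\rangle$ denotes the tangent of $\phi_i$ at $v_t$.

\begin{algorithm}[ht]
\caption{Two-Mirror Accelerated Stochastic Dual Averaging (TASDA)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: number of epochs $S$; an $(lS,g_1)$-mirror function $w_1$; a $(BlS,g_2)$-mirror function $w_2$.
\STATE $\alpha\leftarrow4L$; $\beta\leftarrow40Ll/B$; $W\leftarrow\alpha w_1+\beta w_2$; fix $z(\theta)\in\arg\max_{u\in K}\{\langle\theta,u\rangle-W(u)\}$.
\STATE $v_0\leftarrow z(0)$; $\theta_0\leftarrow-\nabla\phi(v_0)$; $y_0=z_0\leftarrow z(\theta_0)$; $P_0\leftarrow1$.
\FOR{$s=1,\dots,S$}
\STATE $\widetilde v\leftarrow y_{(s-1)l}$; compute $\nabla\phi(\widetilde v)$.
\STATE $a\leftarrow\sqrt{P_{s-1}}$; $h\leftarrow P_{s-1}/(2l)$; $c\leftarrow P_{s-1}/2$.
\FOR{$t\in I_s:=\{(s-1)l+1,\dots,sl\}$}
\STATE $c'\leftarrow c+a+h$; $v_t\leftarrow(c\,y_{t-1}+a\,z_{t-1}+h\,\widetilde v)/c'$.
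\STATE Draw $i_1,\dots,i_B$ independently and uniformly from $\{1,\dots,m\}$.
\STATE $G_t\leftarrow\nabla\phi(\widetilde v)+\frac1B\sum_{j=1}^B\big(\nabla\phi_{i_j}(v_t)-\nabla\phi_{i_j}(\widetilde v)\big)$.
\STATE $\theta_t\leftarrow\theta_{t-1}-aG_t$; $z_t\leftarrow z(\theta_t)$.
\STATE $y_t\leftarrow(c\,y_{t-1}+a\,z_t+h\,\widetilde v)/c'$; $c\leftarrow c'$.
\ENDFOR
\STATE $P_s\leftarrow P_{s-1}+la$.
\STATE For each $i$, draw $t(s,i)$ independently and uniformly from $I_s$, and query $\phi_i$ at $v_{t(s,i)}$.
\ENDFOR
\STATE \textbf{Output}: $y=y_{lS}$ and $\widehat\ell=\frac1{mP_S}\sum_{i=1}^m\big[\ell_{i,0}+\sum_{s=1}^S(P_s-P_{s-1})\ell_{i,t(s,i)}\big]$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Several parts of the algorithm are borrowed.
Step 10 is the SVRG estimator \cite{JZ}, and the pull towards $\widetilde v$ is the Katyusha momentum \cite{AZ}.
As in \cite{LLZ,SJM}, the point $y_t$ is a convex combination and there is no separate gradient step.
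The fast initial growth of $P_s$ comes from \cite{SJM}.
The affine function $\widehat\ell$ is an accuracy certificate in the spirit of \cite{NOR}.
\end{remark}

\begin{remark}\label{rem:variance}
A batch need not reduce the variance.
On $\ell_\infty^n$ take $m=n$, $\phi_i(\lambda)=\lambda_i^2/2$, $\widetilde v=0$ and $v_t=\mathbf 1$.
Then $G_t$ is a probability vector with at most $B$ nonzero entries, while $\nabla\phi(v_t)=\mathbf 1/n$.
Hence $\|G_t-\nabla\phi(v_t)\|_1\ge1$ whenever $B\le n/2$.
The variance lemma behind PDASMD-B \cite{LXH} would bound the mean square of this quantity by $4/B$, so that lemma fails in $\ell_\infty$.
We never estimate the norm of the batch error.
Instead we add the $B$ samples one at a time inside the conjugate of $W$, which is a familiar way to control martingales \cite{KST}.
This is possible because the noise reaches the iterates only through the map $z(\cdot)$.
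\end{remark}

Since $\widehat\ell\le\phi$, the quantity $\Gap:=\phi(y)-\min_K\widehat\ell$ is an upper bound on $\phi(y)-\min_K\phi$.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold in an arbitrary geometry, and let $T\ge T_0$.
Run Algorithm \ref{alg} with $S=\lfloor T/(5l)\rfloor$, $g_1\le2\Gamma_T$ and $g_2\le2\Gamma_{BT}$.
Then it is a $(T,B)$-algorithm, and
\begin{equation}\label{eq:upper}
\E\,\Gap=\cO\left(\frac{L\,\Gamma_T}{T^2}+\frac{L\,m\,\Gamma_{BT}}{(BT)^2}\right).
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app:upper}.

\begin{remark}
The second term of \eqref{eq:upper} depends on $T$ and $B$ only through $BT$.
It is the larger term when $B^2\le m\Gamma_{BT}/\Gamma_T$.
The speed-up is linear in this range, which always contains $B\le\sqrt m$.
\end{remark}

We next recover a primal solution.
Consider the feasible problem
\begin{equation}\label{eq:primal}
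f^*=\min\Big\{f(x)=\sum_{i=1}^mf_i(x_i)\ :\ x_i\in\mathcal X_i,\quad Ax=\sum_{i=1}^mA_ix_i=b\Big\},
\end{equation}
where the $f_i$ and $\mathcal X_i$ are convex.
Its dual is a finite sum with
\[
\phi_i(\lambda)=\langle\lambda,b\rangle+m\max_{x_i\in\mathcal X_i}\{-f_i(x_i)-\langle\lambda,A_ix_i\rangle\}.
\]
Suppose that these functions satisfy Assumption \ref{ass}, and that a query also returns a maximizer $x_i(\lambda)$.
Put
\[
\widehat x_i=\frac1{P_S}\Big[x_i(v_0)+\sum_{s=1}^S(P_s-P_{s-1})\,x_i(v_{t(s,i)})\Big].
\]

\begin{corollary}\label{cor:primal}
If $K$ is the ball of radius $R$, then on every run
\begin{equation}\label{eq:primalgap}
f(\widehat x)-f^*+R\|A\widehat x-b\|_*\le\Gap .
\end{equation}
If moreover $\phi(\lambda^*)=-f^*$ for some $\|\lambda^*\|\le R/2$, then $\E|f(\widehat x)-f^*|$ and $R\,\E\|A\widehat x-b\|_*$ both obey the bound \eqref{eq:upper}.
\end{corollary}
This controls the point that is actually returned.
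The corresponding statement in \cite{LXH} controls its mean $\E\widehat x$.

\subsection{Applying to Optimal Transport}
Let $C\in\R_+^{n\times n}$ with $n\ge2$, and let $\bm p,\bm q$ be probability vectors.
Write $\mathcal U(\bm p,\bm q)$ for their couplings and $\mathrm{OT}=\min_{X\in\mathcal U(\bm p,\bm q)}\langle C,X\rangle$.
Entropic OT has the form \eqref{eq:primal}, where the blocks are the rows of the plan and the constraint fixes the column sums.

\begin{theorem}\label{thm:ot}
Let $0<\epsilon\le\|C\|_\infty:=\max_{i,j}C_{ij}$, $\bar\kappa=\|C\|_\infty^2\log n/\epsilon^2$ and $B\le n$.
Algorithm \ref{alg}, followed by rounding, finds $\overline X\in\mathcal U(\bm p,\bm q)$ with $\E\langle C,\overline X\rangle\le\mathrm{OT}+\epsilon$ in
\[
\cO\Big(\frac nB\big(\log\log(4n)+\sqrt{\bar\kappa}\big)+\min\{\bar\kappa,\sqrt{n\bar\kappa}\}\Big)
\]
rounds of $\cO(nB)$ arithmetic operations each.
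For every such $B$ with $B\le\max\{\sqrt n,\,n/\sqrt{\bar\kappa}\}$, the total is $\widetilde\cO(n^2\|C\|_\infty/\epsilon)$.
\end{theorem}
Corollary \ref{cor:primal} and Theorem \ref{thm:ot} are proved in Appendix \ref{app:ot}.

\begin{remark}
Here $z(\theta)$ is a multiple of $\theta$ clipped to a box, so all steps are explicit.
Theorem \ref{thm:ot} supplies the linear speed-up sought in \cite{LXH}.
It is not a new record for OT itself.
Dual extrapolation has the same work and depth $\widetilde\cO(\|C\|_\infty/\epsilon)$ \cite{JST}, and interior point methods take $\widetilde\cO(n^2)$ time \cite{BLN}.
Those methods use more about OT than the smoothness of its dual.
\end{remark}

\section{Lower Bounds and the Critical Batch Size}\label{sec:lower}
We now show that both terms of \eqref{eq:upper} are needed.
The \textit{$M$-fold product} of a geometry is the set $K^M\subset\cV^M$ with the norm $(\frac1M\sum_{\omega=1}^M\|\lambda_\omega\|^2)^{1/2}$.
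Its $\Gamma_k$ is at most that of one factor, because a mirror function can be averaged over the factors.
For independent uniform signs $\varepsilon_j$, define the Rademacher complexity
\[
\mathfrak R_k=\max_{\|\varphi_1\|_*,\dots,\|\varphi_k\|_*\le1}\ \E\max_{u\in K}\frac1k\sum_{j=1}^k\varepsilon_j\langle\varphi_j,u\rangle .
\]

\begin{theorem}\label{thm:lower}
Let $BT\ge m$ and $2\le p\le\infty$. Then
\begin{equation}\label{eq:lower}
\mathcal E(T,B)=\Omega\left(\frac{L\,\underline\Gamma_T}{T^2}+\frac{L\,m\,\underline\Gamma_{BT}}{(BT)^2}\right)
\end{equation}
in each of the following geometries, once $d$ or $M$ is large enough:
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item the Schatten $p$-norm unit ball of $r\times d$ matrices, with $\underline\Gamma_k=\min\{k,r\}^{1-2/p}$;
\item the unit ball of $\ell_p^d$, with $\underline\Gamma_k=k^{1-2/p}$;
\item the $M$-fold product of any geometry, with $\underline\Gamma_k=k\mathfrak R_k^2$ computed in one factor.
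If the factor is the unit ball of $\ell_p^r$, then $k\mathfrak R_k^2\ge\frac14\min\{k,r\}^{1-2/p}$.
\end{enumerate}
In (a) and (b), a dimension polynomial in $r$ and $BT$ suffices.
Every hard instance has a global minimizer in $K$, and the bound also holds if the output may leave $K$.
\end{theorem}
The proof is in Appendix \ref{app:lower}.
By Lemma \ref{lem:gamma}, the bounds \eqref{eq:upper} and \eqref{eq:lower} agree in (a), in (b), and for products of $\ell_p^r$ balls.

For the spectral norm on $\gamma\times d$ matrices, half the squared Frobenius norm is $1$-strongly convex and $\gamma$-smooth.
Combining Lemma \ref{lem:gamma}(b) with Theorems \ref{thm:upper} and \ref{thm:lower}(a), and rescaling, gives the following.

\begin{corollary}\label{cor:minimax}
Let $\gamma\ge1$ be an integer, $T\ge T_0$, and $K$ the ball of radius $R$.
The supremum of $\mathcal E(T,B)$ over all norms that have a $1$-strongly convex and $\gamma$-smooth mirror function is
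\[
\Theta\left(LR^2\Big[\frac{\min\{T,\gamma\}}{T^2}+\frac{m\min\{BT,\gamma\}}{(BT)^2}\Big]\right).
\]
\end{corollary}

Solving for $T$, the optimal number of rounds is $\Theta(N^*/B+T^*)$, up to an additive $\cO(T_0)$.
Table \ref{tab:critical} gives $N^*$ and $T^*$.
Apart from the start-up phase, the speed-up is linear until the \textit{critical batch size} $N^*/T^*$, and larger batches gain only a constant factor.

\begin{table}[ht]
\caption{Optimal queries, optimal rounds and critical batch size.}\label{tab:critical}
\begin{center}\small
\begin{tabular}{lccc}
\toprule
Setting & Queries $N^*$ & Rounds $T^*$ & Critical Batch Size\\
\midrule
Corollary \ref{cor:minimax}, $\gamma\le\kappa$ & $\sqrt{m\gamma\kappa}$ & $\sqrt{\gamma\kappa}$ & $\sqrt m$\\
Corollary \ref{cor:minimax}, $\kappa\le\gamma\le m\kappa$ & $\sqrt{m\gamma\kappa}$ & $\kappa$ & $\sqrt{m\gamma/\kappa}$\\
Corollary \ref{cor:minimax}, $m\kappa\le\gamma$ & $m\kappa$ & $\kappa$ & $m$\\
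High-dimensional $\ell_p$, $2\le p<\infty$ & $(m\kappa)^{p/(p+2)}$ & $\kappa^{p/(p+2)}$ & $m^{p/(p+2)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{remark}\label{rem:box}
For the first term of \eqref{eq:lower}, the dimension depends only logarithmically on $B$.
On the unit ball of $\ell_\infty^n$ with $m=n$, the proof gives $\mathcal E(T,B)=\Omega(L/T)$ for all $B\le n$, as long as $T$ is at most a small constant times $(n/\log n)^{1/6}$.
For $\kappa$ in this range, $\Omega(\kappa)$ rounds are therefore needed.
Hence the query bound $n\sqrt\kappa$ of \cite{LXH} cannot be spread evenly over more than $\cO(n/\sqrt\kappa)$ processors.
\end{remark}

\section{Discussion and Future Study}\label{sec:discussion}
In the geometries where our bounds agree, a single smooth function has minimax error $e(T)=\Theta(L\Gamma_T/T^2)$.
A sum of $m$ functions then has minimax error $\Theta(e(T)+m\,e(BT))$.
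Table \ref{tab:critical} also shows what non-Euclidean smoothness is worth.
For $\gamma\le m\kappa$ it saves no queries in the worst case over a Euclidean treatment.
It does reduce the number of rounds, from $\sqrt{\gamma\kappa}$ to $\kappa$, once $\gamma>\kappa$.

Three questions are left open.

The first is the exact rate in an arbitrary geometry.
Our bounds do not meet when $k\mathfrak R_k^2$ is much smaller than $\Gamma_k$.

The second is low dimension.
The second term of \eqref{eq:lower} is proved only when the dimension exceeds the number of queries.
It does not cover $\ell_\infty^n$ with $m=n$, and none of our lower bounds concerns OT itself.

The third is the start-up range $T<T_0$, which amounts to $\cO(\log\log(4m))$ passes over the components.
We do not determine the minimax error there.

\appendix

\section{Proof for Lemma \ref{lem:gamma}}\label{app:gamma}
\begin{proof}
(a) Taking $x,y$ at maximal distance in \eqref{eq:mirror} gives $4g\ge\mathrm{diam}(K)^2/2>0$.
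A $(k+1,g)$-mirror function is also a $(k,g)$-mirror function.
The function $w=0$ is admissible with $g=k\,\mathrm{diam}(K)^2/4$.

(b) The function $2(w-\min_Kw)$ satisfies \eqref{eq:mirror} even without the last term.
If $w$ is also $\gamma$-smooth, subtract its tangent at $0$.
The result takes values in $[0,\gamma R^2/2]$ on the ball, so $\Gamma_k\le\gamma R^2$.
The bound $kR^2$ comes from (a).

(c) The squared Euclidean (or Frobenius) norm is admissible with $g=r^{1-2/p}$.
For $p=\infty$, the bound $\Gamma_k\le k$ comes from (a).
For $2\le p<\infty$ we use the Clarkson--McCarthy inequality \cite{McC}, valid in $\ell_p$ and Schatten norms:
\[
\|x+y\|^p+\|x-y\|^p\le2^{p-1}(\|x\|^p+\|y\|^p).
\]
Take $g=k^{1-2/p}$ and $w=g\|\cdot\|^p$, and write $s=\|x-y\|/2$.
The left side of \eqref{eq:mirror} is then at least $2gs^p$.
If $s\ge k^{-1/p}$ then $gs^p\ge s^2$, and otherwise $s^2\le g/k$.
In both cases $2gs^p\ge2s^2-2g/k$, which is \eqref{eq:mirror}.

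For the lower bound, let $r'=\min\{k,r\}$, and let $e_1,\dots,e_{r'}$ be coordinate vectors or diagonal matrix units.
The random walk $Z_t=(r')^{-1/p}\sum_{j\le t}\varepsilon_je_j$ stays in $K$.
Applying \eqref{eq:mirror} to the two possible successors of $Z_{t-1}$ gives
\[
\E w(Z_t)-\E w(Z_{t-1})\ge(r')^{-2/p}-g/k.
\]
Summing over $t\le r'$ yields
\begin{equation}\label{eq:walk}
g\,(1+r'/k)\ge(r')^{1-2/p}.
\end{equation}

(d) By the proof of (b), $g=\gamma$ is admissible on the unit ball for every $k$.
Let $k\to\infty$ in \eqref{eq:walk} with $p=\infty$ and $r=n$.
\end{proof}

\section{Proof for Theorem \ref{thm:upper}}\label{app:upper}
Put $k_1=lS$, $k_2=BlS$, $\delta_j=2g_j/k_j$ and $\overline W=\alpha g_1+\beta g_2$, so that $0\le W\le\overline W$.
Define
\[
\Psi(\theta)=\max_{u\in K}\{\langle\theta,u\rangle-W(u)\},\qquad V_\theta(u)=W(u)+\Psi(\theta)-\langle\theta,u\rangle .
\]
Then $\Psi(0)\le0$, $V_\theta\ge0$ on $K$, and $V_\theta(z(\theta))=0$.
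We need three lemmas.

\begin{lemma}[One sample at a time]\label{lem:conj}
For all $\theta$ and all $u\in K$,
\begin{equation}\label{eq:growth}
V_\theta(u)\ge\alpha\big(\tfrac12\|u-z(\theta)\|^2-\delta_1\big),\qquad
V_\theta(u)\ge\beta\big(\tfrac12\|u-z(\theta)\|^2-\delta_2\big).
\end{equation}
For fixed $\theta$ and any martingale difference sequence $\xi_1,\dots,\xi_k$ in the dual space,
\begin{equation}\label{eq:mart}
\E\Psi\Big(\theta+\sum_j\xi_j\Big)\le\Psi(\theta)+\frac1{2\beta}\sum_j\E\|\xi_j\|_*^2+k\beta\delta_2 .
\end{equation}
If $k\le k_2$, then also
\begin{equation}\label{eq:sup}
\E\max_{u\in K}\Big\langle\sum_j\xi_j,u\Big\rangle\le\overline W+2\beta g_2+\frac1{2\beta}\sum_j\E\|\xi_j\|_*^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $z=z(\theta)$. Then
\[
V_\theta(u)\ge V_\theta(u)+V_\theta(z)-2V_\theta\big(\tfrac{u+z}2\big)=W(u)+W(z)-2W\big(\tfrac{u+z}2\big).
\]
Apply \eqref{eq:mirror} to one summand of $W$ and convexity to the other.
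This gives \eqref{eq:growth}.
By its second inequality,
\[
\Psi(\theta+\xi)=\Psi(\theta)+\max_{u\in K}\{\langle\xi,u\rangle-V_\theta(u)\}
\le\Psi(\theta)+\langle\xi,z(\theta)\rangle+\frac{\|\xi\|_*^2}{2\beta}+\beta\delta_2 .
\]
Use this at each partial sum.
The linear terms have mean zero, which proves \eqref{eq:mart}.
Finally, $\max_{u\in K}\langle\xi,u\rangle\le\overline W+\Psi(\xi)$, so \eqref{eq:sup} follows from \eqref{eq:mart} with $\theta=0$.
\end{proof}

Let $\ell_t=\frac1m\sum_i\ell_{i,t}$.
For $t\in I_s$, let $a_t=\sqrt{P_{s-1}}$ and, with $\widetilde v$ the snapshot of epoch $s$, let
\[
D_{i,t}=\phi_i(\widetilde v)-\ell_{i,t}(\widetilde v),\qquad D_t=\frac1m\sum_iD_{i,t}.
\]
Set $a_0=1$, $D_0=0$, $G_0=\nabla\phi(v_0)$, $\theta_{-1}=0$ and $z_{-1}=z(0)$.
For $t\ge0$ define
\[
\Delta_t=V_{\theta_{t-1}}(z_t),\qquad\zeta_t=a_t(\nabla\phi(v_t)-G_t).
\]
Unrestricted sums over $t$ run from $0$ to $k_1$.

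\begin{lemma}[Coupling]\label{lem:coupling}
On every run and for every $u\in K$,
\[
P_S\phi(y)-\sum_ta_t\ell_t(u)\le\overline W+\sum_t\big(L\|z_t-z_{t-1}\|^2+\langle\zeta_t,z_t\rangle-\Delta_t\big)-\Big\langle\sum_t\zeta_t,u\Big\rangle-\frac1{2l}\sum_ta_t^2D_t .
\]
\end{lemma}
\begin{proof}
Consider an inner step.
We have $y_t-v_t=\frac a{c'}(z_t-z_{t-1})$ and $a^2\le2c'$.
Smoothness, the fact that $\ell_t$ is affine, and $\ell_t\le\phi$ give
\begin{align*}
c'\phi(y_t)&\le c'\ell_t(y_t)+L\|z_t-z_{t-1}\|^2\\
&\le c\,\phi(y_{t-1})+a\,\ell_t(z_t)+h\,\phi(\widetilde v)-hD_t+L\|z_t-z_{t-1}\|^2 .
\end{align*}
During epoch $s$, the weight $c$ moves from $P_{s-1}/2$ to $P_s$.
Also $lh=P_{s-1}/2$, $h=a^2/(2l)$ and $\widetilde v=y_{(s-1)l}$.
Summing over the epoch gives
\[
P_s\phi(y_{sl})\le P_{s-1}\phi(y_{(s-1)l})+\sum_{t\in I_s}\Big(a_t\ell_t(z_t)+L\|z_t-z_{t-1}\|^2-\frac{a_t^2D_t}{2l}\Big).
\]
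Since $v_0=z_{-1}$ and $y_0=z_0$, we also have $P_0\phi(y_0)\le\ell_0(z_0)+L\|z_0-z_{-1}\|^2$.
Therefore
\begin{equation}\label{eq:descent}
P_S\phi(y)\le\sum_t\Big(a_t\ell_t(z_t)+L\|z_t-z_{t-1}\|^2-\frac{a_t^2D_t}{2l}\Big).
\end{equation}
Next,
\[
\Psi(\theta_t)=\langle\theta_t,z_t\rangle-W(z_t)=\Psi(\theta_{t-1})-\Delta_t-a_t\langle G_t,z_t\rangle.
\]
Telescoping and using $\theta_{k_1}=-\sum_ta_tG_t$, we obtain
\begin{equation}\label{eq:regret}
\sum_ta_t\langle G_t,z_t-u\rangle=\Psi(0)+\langle\theta_{k_1},u\rangle-\Psi(\theta_{k_1})-\sum_t\Delta_t\le\overline W-\sum_t\Delta_t .
\end{equation}
Combine \eqref{eq:descent} and \eqref{eq:regret} through the identity $a_t\ell_t(z_t)=a_t\ell_t(u)+\langle a_tG_t+\zeta_t,z_t-u\rangle$.
\end{proof}

\begin{lemma}[Growth of the weights]\label{lem:weights}
If $S\ge2s_0$, then $P_S\ge(lS/6)^2$.
\end{lemma}
\begin{proof}
From $P_s\ge l\sqrt{P_{s-1}}$ and $P_0=1$, induction gives $P_s\ge l^{2-2^{1-s}}$.
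Since $2^{s_0}\ge\log_2(2l)$, we get $P_{s_0}\ge l^2/4$.
If $\sqrt P\ge l/2$, then $(\sqrt P+l/3)^2\le P+l\sqrt P$.
Hence $\sqrt{P_S}\ge l(S-s_0)/3\ge lS/6$.
\end{proof}

We can now prove Theorem \ref{thm:upper}.
\begin{proof}
Let $\mathcal D=\E\sum_ta_t^2D_t$.
We use twice that $\E\|Y-\E Y\|_*^2\le4\E\|Y\|_*^2$ in any norm.

\textbf{Step 1: the noise in one step.}
Fix $t\ge1$ and condition on everything before its batch is drawn.
Let $Y_j=\nabla\phi_{i_j}(v_t)-\nabla\phi_{i_j}(\widetilde v)$.
Then $\zeta_t$ is the sum of the independent centered vectors $\zeta_{t,j}=\frac{a_t}B(\E Y_j-Y_j)$.
By \eqref{eq:smooth}, $\E\|Y_j\|_*^2\le2LD_t$, so
\begin{equation}\label{eq:samples}
\sum_{j=1}^B\E\|\zeta_{t,j}\|_*^2\le\frac{8La_t^2D_t}B .
\end{equation}
The definition of $\Psi$ gives $\langle2\zeta_t,z_t\rangle\le\Psi(\theta_{t-1}+2\zeta_t)-\Psi(\theta_{t-1})+\Delta_t$.
By \eqref{eq:mart} and \eqref{eq:samples},
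\[
\E\big[\langle\zeta_t,z_t\rangle-\tfrac12\Delta_t\big]\le\frac{8La_t^2D_t}{\beta B}+\frac{B\beta\delta_2}2 .
\]
For $t=0$ the left side is at most zero.
For every $t\ge0$, \eqref{eq:growth} with $\alpha=4L$ gives $L\|z_t-z_{t-1}\|^2-\frac12\Delta_t\le\frac12\alpha\delta_1$.
Summing over $t$ and taking the full expectation,
\begin{equation}\label{eq:step1}
\E\sum_t\big(L\|z_t-z_{t-1}\|^2+\langle\zeta_t,z_t\rangle-\Delta_t\big)\le2\alpha g_1+\beta g_2+\frac{8L}{\beta B}\mathcal D .
\end{equation}

\textbf{Step 2: the accumulated noise.}
In lexicographic order, the $k_2$ vectors $-\zeta_{t,j}$ form a martingale difference sequence.
By \eqref{eq:sup} and \eqref{eq:samples},
\begin{equation}\label{eq:step2}
\E\max_{u\in K}\Big\langle-\sum_t\zeta_t,u\Big\rangle\le\overline W+2\beta g_2+\frac{4L}{\beta B}\mathcal D .
\end{equation}

\textbf{Step 3: the certificate.}
The times $t(s,i)$ do not affect the iterates.
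Conditionally on all iterates they are therefore independent and uniform.
We have
\[
\sum_ta_t\ell_t-P_S\widehat\ell=\sum_{s,i}\psi_{s,i},\qquad
\psi_{s,i}=\frac{l\sqrt{P_{s-1}}}m\Big(\frac1l\sum_{t\in I_s}\ell_{i,t}-\ell_{i,t(s,i)}\Big).
\]
Conditionally, these are $mS\le k_2$ independent affine functions of mean zero.
In particular their constant terms have mean zero.
Their gradients are $\frac{l\sqrt{P_{s-1}}}m(\E Y-Y)$ with $Y=\nabla\phi_i(v_{t(s,i)})-\nabla\phi_i(\widetilde v)$.
By \eqref{eq:smooth} and $l\le2m/B$, the conditional second moments satisfy
\[
\sum_{s,i}\E\|\nabla\psi_{s,i}\|_*^2\le\sum_{s,i}\frac{l^2P_{s-1}}{m^2}\cdot\frac{8L}l\sum_{t\in I_s}D_{i,t}\le\frac{16L}B\sum_ta_t^2D_t .
\]
Applying \eqref{eq:sup} conditionally and then averaging,
\begin{equation}\label{eq:step3}
\E\max_{u\in K}\sum_{s,i}\psi_{s,i}(u)\le\overline W+2\beta g_2+\frac{8L}{\beta B}\mathcal D .
\end{equation}

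\textbf{Step 4: conclusion.}
Lemma \ref{lem:coupling} and \eqref{eq:step1}--\eqref{eq:step3} give
\[
P_S\,\E\,\Gap\le5\alpha g_1+8\beta g_2+\Big(\frac{20L}{\beta B}-\frac1{2l}\Big)\mathcal D .
\]
The coefficient of $\mathcal D$ vanishes by the choice of $\beta$.
Since $T\ge T_0$, we have $S\ge2s_0+2$ and $T/10\le lS\le T/5$.
Lemma \ref{lem:weights} now yields
\[
\E\,\Gap\le\frac{36L}{(lS)^2}\Big(20g_1+\frac{640\,m\,g_2}{B^2}\Big).
\]
As $k_1\le T$ and $k_2\le BT$, mirror functions with $g_1\le2\Gamma_T$ and $g_2\le2\Gamma_{BT}$ exist by Lemma \ref{lem:gamma}(a).
This proves \eqref{eq:upper}.

It remains to count rounds.
The initialization takes $l$ rounds.
An epoch takes $l$ rounds for $\nabla\phi(\widetilde v)$, two rounds for each inner step, and $l$ rounds for the certificate.
The total is $l+4lS\le T$.
\end{proof}

\section{Proof for Corollary \ref{cor:primal} and Theorem \ref{thm:ot}}\label{app:ot}
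\begin{proof}[Proof of Corollary \ref{cor:primal}]
The affine function
\[
u\mapsto\langle u,b-mA_ix_i(v_t)\rangle-mf_i(x_i(v_t))
\]
lies below $\phi_i$ and touches it at $v_t$.
It is therefore $\ell_{i,t}$.
By convexity of the $f_i$, we get $\widehat\ell(u)\le\langle u,b-A\widehat x\rangle-f(\widehat x)$.
Minimize over $K$ and use weak duality, $\phi(y)\ge-f^*$.
This gives \eqref{eq:primalgap}.

Under the additional hypothesis,
\[
-f^*=\phi(\lambda^*)\ge\langle\lambda^*,b-A\widehat x\rangle-f(\widehat x),
\]
so $f(\widehat x)-f^*\ge-\frac R2\|A\widehat x-b\|_*$.
With \eqref{eq:primalgap}, this shows that $\frac R2\|A\widehat x-b\|_*$ and $|f(\widehat x)-f^*|$ are both at most $\Gap$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ot}]
Split row $i$ into $\lceil np_i\rceil$ rows of equal mass and the same costs.
This leaves $\mathrm{OT}$ unchanged.
It produces $m\in[n,2n]$ rows with masses $0<\bar p_i\le1/n$ and cost vectors $\bar C_i$.
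Let $\eta=\epsilon/(2\log n)$.
In \eqref{eq:primal} take $A_i=I$, $b=\bm q$, and
\[
\mathcal X_i=\Big\{x\ge0:\sum_jx_j=\bar p_i\Big\},\qquad f_i(x)=\langle\bar C_i,x\rangle+\eta\sum_jx_j\log(x_j/\bar p_i).
\]
Then
\[
\phi_i(\lambda)=\langle\lambda,\bm q\rangle+m\bar p_i\eta\log\sum_j\exp\big(-(\bar C_{ij}+\lambda_j)/\eta\big).
\]
Its second derivative in a direction $u$ is $m\bar p_i/\eta$ times the variance of the entries of $u$ under a probability vector.
So $\phi_i$ is $L$-smooth in $\ell_\infty$ with $L=2/\eta$.

Let $K$ be the $\ell_\infty$ ball of radius $R=2\|C\|_\infty$.
Take $w_j=\|\cdot\|_2^2$ if $k_j\ge n$, and $w_j=0$ otherwise.
Then $g_j=R^2\min\{k_j,n\}$, which is allowed in Theorem \ref{thm:upper} by Lemma \ref{lem:gamma}(c).
Since $k_2\ge n$, the function $W$ is a positive multiple of $\|\cdot\|_2^2$, and $z(\cdot)$ is a clipping.
A round thus costs $\cO(nB)$ operations, counting $\exp$ and $\log$ as operations.

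Merge the split rows of $\widehat x$ into a matrix $\widehat X$, which has row sums $\bm p$.
The total entropy term lies in $[-\eta\log n,0]$, so \eqref{eq:primalgap} gives
\[
\langle C,\widehat X\rangle+2\|C\|_\infty\|\widehat X^T\mathbf 1-\bm q\|_1\le\mathrm{OT}+\epsilon/2+\Gap .
\]
By \cite[Lemma 7]{AWR}, in $\cO(n^2)$ operations one finds $\overline X\in\mathcal U(\bm p,\bm q)$ with
\[
\sum_{i,j}|\overline X_{ij}-\widehat X_{ij}|\le2\big(\|\widehat X\mathbf 1-\bm p\|_1+\|\widehat X^T\mathbf 1-\bm q\|_1\big).
\]
Hence $\langle C,\overline X\rangle\le\mathrm{OT}+\epsilon/2+\Gap$.
Finally $LR^2=16\epsilon\bar\kappa$, and Theorem \ref{thm:upper} gives
\[
\E\,\Gap=\cO\left(\epsilon\bar\kappa\Big[\frac{\min\{T,n\}}{T^2}+\frac{n^2}{(BT)^2}\Big]\right).
\]
This is at most $\epsilon/2$ for a number of rounds $T\ge T_0$ of the stated order.
\end{proof}

\section{Proof for Theorem \ref{thm:lower}}\label{app:lower}
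As in \cite{Nem,DG}, we hide random linear functionals in a shifted maximum so that a round reveals only one of them, and we add a norm term against distant queries.
As in \cite{WS}, different components receive independent chains.
In place of the smoothing of \cite{GN}, we use a weighted log-sum-exp of smoothed prefix maxima.
A related construction, a maximum of prefix softmaxes, appears in \cite{GKNS}.

Let $\chi(s)$ be $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-1/2$ for $s\ge1$.
Fix $J\ge1$, and let $\rho_0,\dots,\rho_J$ be the probability vector with $\rho_j$ proportional to $2^{-j}$.
For $u=(u_0,\dots,u_J)$ define
\[
Y_0=u_0,\qquad s_j=u_j-j-Y_{j-1},\qquad Y_j=Y_{j-1}+\chi(s_j),\qquad H(u)=\log\sum_{j=0}^J\rho_je^{Y_j}.
\]
For $1\le t\le J$, define $H_t$ in the same way but with $Y_j$ replaced by $Y_t$ for all $j>t$.
Thus $H_t$ depends only on $u_0,\dots,u_t$, and $H_J=H$.

\begin{lemma}[Smooth chain]\label{lem:chain}
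\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item $H$ is convex and nondecreasing in each coordinate. It is $1$-Lipschitz and $9$-smooth in $\ell_\infty$.
\item $H(u)\ge\max\{u_0,\ u_J-2J-1\}$. If $u_j\le u_0$ for all $j$, then $H(u)=u_0$.
\item Suppose that $|u_j|\le1/4$ for all $j\ge t$, or that $u_j\le u_0$ for all $j>t$.
Then $H$ and $H_t$ have the same value and the same gradient at $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The map $(x,y)\mapsto x+\chi(y-x)$ is convex, and its partial derivatives are nonnegative with sum one.
The same holds for the weighted log-sum-exp.
This proves everything except smoothness.

Differentiate along a line whose direction $\dot u$ has $\|\dot u\|_\infty\le1$.
On this line each $Y_j$ is convex, $C^1$ and piecewise polynomial.
We have $\dot Y_j=(1-\chi'(s_j))\dot Y_{j-1}+\chi'(s_j)\dot u_j$, so $|\dot Y_j|\le1$.
Also $\ddot Y_0=0$.
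Since $\chi'$ is $1$-Lipschitz, outside finitely many points
\[
\ddot Y_j\le(1-\chi'(s_j))\ddot Y_{j-1}+(\dot u_j-\dot Y_{j-1})^2\le(1-\chi'(s_j))\ddot Y_{j-1}+4 .
\]
Let $\pi_j=\rho_je^{Y_j-H}$.
This is a probability vector with $\pi_j=\frac12e^{\chi(s_j)}\pi_{j-1}$.
Moreover $(1-\chi'(s))e^{\chi(s)}\le1$ for all $s$, because $(1-s)e^{s^2/2}\le e^{-s+s^2/2}\le1$ on $[0,1]$.
Hence
\[
\pi_j\ddot Y_j\le\tfrac12\pi_{j-1}\ddot Y_{j-1}+4\pi_j .
\]
Summing over $j$ gives $\sum_j\pi_j\ddot Y_j\le8$.
Therefore $\ddot H\le\sum_j\pi_j(\ddot Y_j+\dot Y_j^2)\le9$, which implies the upper inequality in \eqref{eq:smooth}.

(b) Since $\chi(s)\ge\max\{0,s-1/2\}$,
\begin{equation}\label{eq:prefix}
Y_j\ge\max\{Y_{j-1},\ u_j-j-1/2\}.
\end{equation}
So $H\ge u_0$, and $H\ge Y_J-(J+1)\log2\ge u_J-2J-1$.
If $u_j\le u_0$ for all $j$, then every $Y_j$ equals $u_0$.

(c) Let $j>t$.
In the first case \eqref{eq:prefix} gives $Y_{j-1}\ge Y_t\ge-t-3/4$, so $s_j\le\frac14-(t+1)+t+\frac34=0$.
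In the second case $Y_{j-1}\ge u_0$ gives $s_j\le0$.
Thus $\chi(s_j)=\chi'(s_j)=0$.
By induction on $j$, $Y_j$ and $Y_t$ have the same value and gradient at $u$.
\end{proof}

By scaling we may assume that $K$ lies in the unit ball.

\begin{definition}[Hidden family]
Independent random functionals $U_1,\dots,U_k$ with $\|U_j\|_*\le1$ form a $(\sigma,\nu)$-hidden family, $0<\sigma\le1$, if:
\begin{enumerate}[label=(\roman*),leftmargin=*,noitemsep]
\item with probability at least $3/4$, some $\lambda^*\in K$ has $\langle U_j,\lambda^*\rangle\le-\sigma$ for all $j$;
\item there is a Euclidean norm $|\cdot|\le\|\cdot\|$ such that $\mathbb P(|\langle U_j,\lambda\rangle|>s|\lambda|)\le2e^{-s^2/(2\nu^2)}$ for all $j$, all $\lambda$ and all $s>0$.
\end{enumerate}
\end{definition}

\begin{lemma}[Hidden chains]\label{lem:hidden}
Let $(Q,J)$ be either $(1,\,T+1)$ or $(m,\,\lceil2BT/m\rceil)$, and let $k=QJ$.
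Suppose that there is a $(\sigma,\nu)$-hidden family of size $k$ with
\begin{equation}\label{eq:nu}
\nu^2\le\frac{\sigma^2}{2^{15}k^4\log(16BTk)} .
\end{equation}
Then every $(T,B)$-algorithm, with output anywhere in $\cV$, has expected error at least $L\sigma^2/(1000J)$ on some instance that has a global minimizer in $K$.
\end{lemma}
\begin{proof}
\textbf{Step 1: the instance.}
Arrange the functionals in $Q$ chains $U_{i,1},\dots,U_{i,J}$.
Let $\Lambda=4J/\sigma$ and define
\[
F_i(\lambda)=H\big(\chi(|\lambda|-1)-4J,\ \Lambda\langle U_{i,1},\lambda\rangle,\ \dots,\ \Lambda\langle U_{i,J},\lambda\rangle\big).
\]
The first argument is convex, $1$-Lipschitz and $1$-smooth w.r.t. $|\cdot|$, hence also w.r.t. $\|\cdot\|$.
The other arguments are linear and $\Lambda$-Lipschitz, with $\Lambda\ge1$.
By Lemma \ref{lem:chain}(a), $F_i$ is convex and satisfies the upper inequality in \eqref{eq:smooth} with constant $9\Lambda^2+1\le10\Lambda^2$.
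If $Q=m$, put $\phi_i=LF_i/(10\Lambda^2)$.
If $Q=1$, put $\phi_i=LF_1/(10\Lambda^2)$ for every $i$.

By Lemma \ref{lem:chain}(b), $F_i\ge-4J$ everywhere.
Let $\mathcal A$ be the event in (i).
On $\mathcal A$, the same lemma gives $F_i(\lambda^*)=-4J$ for every $i$, so $\lambda^*$ is a global minimizer.

\textbf{Step 2: quiet functionals.}
Call $U$ \textit{quiet} at $\lambda$ if $\Lambda|\langle U,\lambda\rangle|\le|\lambda|/(32J)$.
Write $u$ for the argument of $H$ in $F_i(\lambda)$, and suppose that $U_{i,j}$ is quiet at $\lambda$.
If $|\lambda|\le8J$, then $|u_j|\le1/4$.
If $|\lambda|>8J$, then
\[
u_0=|\lambda|-4J-\tfrac32\ge\tfrac5{16}|\lambda|\ge|u_j|.
\]
Lemma \ref{lem:chain} therefore has two consequences:
\begin{itemize}[leftmargin=*,noitemsep]
\item If $U_{i,t},\dots,U_{i,J}$ are quiet at $\lambda$, then replacing $H$ by $H_t$ changes neither $F_i(\lambda)$ nor $\nabla F_i(\lambda)$.
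\item If $U_{i,J}$ is quiet at $\lambda$, then $F_i(\lambda)\ge-2J-\frac54\ge-4J+\frac34J$.
\end{itemize}

\textbf{Step 3: a truncated oracle.}
Fix the random seed of the algorithm.
Keep a counter $t_i$ for each chain, initially $0$.
In a round that queries chain $i$ at least once, first set $t_i\leftarrow\min\{t_i+1,J\}$.
Then answer all queries of that round to chain $i$ with $H_{t_i}$ in place of $H$.

This oracle does not consult $U_{i,j}$ while $t_i<j$.
So the event that $t_i<j$ at the start of a given round is determined by the other functionals.
On that event, so are the queries of the round.
The same holds for the final counters and the output $y$.

Let $\mathcal B$ be the event that both of the following hold:
\begin{itemize}[leftmargin=*,noitemsep]
\item at each query to chain $i$, every $U_{i,j}$ with $j$ larger than the value of $t_i$ at the start of that round is quiet;
\item at $y$, every $U_{i,j}$ with $j$ larger than the final value of $t_i$ is quiet.
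\end{itemize}
At most $(BT+1)k\le2BTk$ pairs of a point and a functional are involved.
For each pair, condition on the other functionals and apply (ii) with $s=1/(32J\Lambda)=\sigma/(128J^2)$.
By \eqref{eq:nu},
\[
\mathbb P(\mathcal B^c)\le4BTk\exp\Big(-\frac{\sigma^2}{2^{15}J^4\nu^2}\Big)\le\frac14 .
\]
On $\mathcal B$, every truncated answer is the true answer, by Step 2.
The truncated run then coincides with the true run.

\textbf{Step 4: the error.}
At least half of the chains end with $t_i<J$.
For $Q=1$ this holds because $T<J$.
For $Q=m$ it holds because $\sum_it_i\le BT\le mJ/2$.
On $\mathcal A\cap\mathcal B$, Step 2 thus gives
\[
\phi(y)-\phi(\lambda^*)\ge\frac12\cdot\frac L{10\Lambda^2}\cdot\frac{3J}4=\frac{3L\sigma^2}{1280J}.
\]
This event has probability at least $1/2$ for every seed, and the error is nonnegative on $\mathcal A$.
Averaging over the seed, some instance in $\mathcal A$ has expected error at least $3L\sigma^2/(2560J)\ge L\sigma^2/(1000J)$.
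\end{proof}

We can now prove Theorem \ref{thm:lower}.
\begin{proof}
In each geometry and for each $k$, we construct a hidden family with $\sigma^2\ge\underline\Gamma_k/(4k)$ and with $\nu\to0$ as the dimension grows.
Lemma \ref{lem:hidden} then gives the lower bound $\Omega(LQ\underline\Gamma_k/k^2)$.
For $Q=1$ we have $T\le k\le2T$.
For $Q=m$ we have $BT\le k\le3BT$, since $BT\ge m$.
In all three cases $k\underline\Gamma_k$ is nondecreasing; in (c) this follows by padding with zero functionals.
So the two choices of $Q$ give the two terms of \eqref{eq:lower}.

Below, $\langle U_j,\lambda\rangle$ is always a linear combination of independent signs.
Property (ii) follows from Hoeffding's inequality once the squared coefficients sum to at most $\nu^2|\lambda|^2$.

\textbf{Case (a).}
Let $r'=\min\{k,r\}$ and $M=\lfloor d/k\rfloor$.
Choose $k$ disjoint blocks of $M$ columns.
Assign the blocks to $r'$ rows, with at most $\lceil k/r'\rceil\le2k/r'$ blocks per row.
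Let $U_j$ have independent entries $\pm M^{-1/2}$ in block $j$ of its row, and zeros elsewhere.
It has rank one and dual norm one.

Put $\sigma^2=(r')^{1-2/p}/(2k)$ and $\lambda^*=-\sigma\sum_jU_j$, so that $\langle U_j,\lambda^*\rangle=-\sigma$.
The rows of $\lambda^*$ have disjoint supports, so its singular values are its row norms.
Hence $\|\lambda^*\|\le(r')^{1/p}\sigma\sqrt{2k/r'}=1$.
Property (ii) holds with $|\lambda|=\|\lambda\|_F/\sqrt r$ and $\nu^2=r/M$.

\textbf{Case (b).}
Let $M=\lfloor d/k\rfloor$.
As in \cite{DG}, let $\varepsilon^{(1)},\dots,\varepsilon^{(k)}$ be random sign vectors supported on disjoint blocks of $M$ coordinates.
Put
\[
U_j=M^{1/p-1}\varepsilon^{(j)},\qquad\sigma=k^{-1/p},\qquad\lambda^*=-(kM)^{-1/p}\sum_j\varepsilon^{(j)} .
\]
Then $\|U_j\|_*=\|\lambda^*\|=1$ and $\langle U_j,\lambda^*\rangle=-\sigma$.
Property (ii) holds with $|\lambda|=d^{1/p-1/2}\|\lambda\|_2$ and
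\[
\nu^2=(d/M)^{1-2/p}/M\le4k^2/d .
\]
In both (a) and (b), a polynomial $d$ ensures \eqref{eq:nu}.
For $p=\infty$ and $k=T+1$, it suffices in (b) that $d\ge2^{17}k^6\log(16BTk)$.
This proves Remark \ref{rem:box}.

\textbf{Case (c).}
Let $\varphi_1,\dots,\varphi_k$ attain $\mathfrak R_k$, with indices read modulo $k$.
For each sign vector $\varepsilon$, fix a maximizer $u(\varepsilon)\in K$ of $\sum_j\varepsilon_j\langle\varphi_j,u\rangle$.
The numbers $\mu_j=\E\,\varepsilon_j\langle\varphi_j,u(\varepsilon)\rangle$ have mean $\mathfrak R_k$.
Draw independent sign vectors $\varepsilon^1,\dots,\varepsilon^M$ and put
\[
\langle U_j,\lambda\rangle=-\frac1M\sum_{\omega=1}^M\varepsilon^\omega_{j+\omega}\langle\varphi_{j+\omega},\lambda_\omega\rangle,\qquad\lambda^*_\omega=u(\varepsilon^\omega).
\]
The $U_j$ use disjoint sets of signs, so they are independent, and $\|U_j\|_*\le1$ by Cauchy--Schwarz.
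Each $\langle U_j,\lambda^*\rangle$ is an average of $M$ independent terms bounded by one.
Its mean $-\frac1M\sum_\omega\mu_{j+\omega}$ tends to $-\mathfrak R_k$.
So (i) holds with $\sigma=\mathfrak R_k/2$ for large $M$.
Choose a Euclidean norm on one factor with $|\cdot|\le\|\cdot\|\le C_0|\cdot|$, and take its root mean square over the factors.
Then (ii) holds with $\nu^2=C_0^2/M$.

Finally, let the factor be the unit ball of $\ell_p^r$.
Use each of $r'=\min\{k,r\}$ coordinate functionals $\lfloor k/r'\rfloor\ge k/(2r')$ times, and pad with zeros.
By Khintchine's inequality, a sum of $N$ signs has expected absolute value at least $\sqrt{N/2}$.
Testing with vectors whose first $r'$ entries are $\pm(r')^{-1/p}$ gives
\[
k\mathfrak R_k\ge(r')^{1-1/p}\sqrt{k/(4r')},
\]
that is, $k\mathfrak R_k^2\ge(r')^{1-2/p}/4$.
\end{proof}

\end{document}
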